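# A k^{3/7} lower bound on the min-cut max-flow ratio for commodities with several sources in the planar grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Günlük proved that the min-cut max-flow ratio of an undirected concurrent flow problem is $O(\log k)$ when the demands can be aggregated into $k$ commodities with one source node each. We show that the restriction to one source cannot be removed, even in the square grid with unit capacities.

Suppose that a commodity may have prescribed supplies and demands at any number of nodes, and that any of its sources may serve any of its sinks. We construct instances with $k$ such commodities on the $n\times n$ grid whose ratio is $\Omega(\min\{k^{3/7},\ \log n/\log\log n\})$. The planar examples in the literature give $\Omega(\log k)$. The ratio is always $O(\min\{k^{1/2},\log n\})$, and we leave the gap between the exponents $3/7$ and $1/2$ open.

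## 1 Introduction

This paper asks how far the aggregation of commodities can be taken before the logarithmic min-cut max-flow theorem fails. We first recall the case of one commodity, then define the ratio for several commodities and state our result. Earlier work is discussed in Section 1.3.

All graphs are undirected and connected, and capacities are positive. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.1 Single commodity flows

Let $G=(V,E)$ have capacities $c_e$, and fix an orientation of the edges. A *commodity* is a vector $b\in\mathbb R^V$ whose entries sum to zero. Its sources are the nodes with $b_v>0$, and its sinks are those with $b_v<0$. A flow $g\in\mathbb R^E$ *routes* $b$ if its net outflow at each node $v$ is $b_v$.

For $S\subseteq V$, write $b(S)=\sum_{v\in S}b_v$, and let $c(\delta(S))$ be the total capacity of the edges with exactly one end in $S$. By Gale's form of the min-cut max-flow theorem [5], $b$ can be routed with $|g_e|\le c_e$ for all $e$ if and only if $|b(S)|\le c(\delta(S))$ for all $S$. Thus cuts are exact for one commodity, however many sources it has.

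### 1.2 Multicommodity flows

Now let $b^1,\dots,b^k$ be commodities, not all zero. The *maximum concurrent flow value* $\kappa^*$ is the largest $\kappa$ for which $\kappa b^1,\dots,\kappa b^k$ can be routed together within the capacities. The *minimum cut ratio* is
$$\rho^*=\min_{S}\ \frac{c(\delta(S))}{\sum_i|b^i(S)|},$$
taken over the sets with a positive denominator. Clearly $\rho^*\ge\kappa^*$.

If every commodity has one source, these are the usual quantities for origin-destination pairs grouped by origin. In that case Günlük [9] proved that $\rho^*/\kappa^*=O(\log k)$ for $k>1$. His starting point was that cuts are exact for each aggregated commodity on its own. This remains true with several sources, so one might expect the same bound for them.

We show that the ratio is then polynomial in $k$. On the $n\times n$ grid with unit capacities there are instances with
$$\frac{\rho^*}{\kappa^*}=\Omega\Big(\min\Big\{k^{3/7},\ \frac{\log n}{\log\log n}\Big\}\Big).\tag{1}$$

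### 1.3 Related work

For $k$ origin-destination pairs, the bound $O(\log k)$ is due to Linial, London and Rabinovich [10] and to Aumann and Rabani [1]. Rao [14] obtained $O(\sqrt{\log|V|})$ for pairs in planar graphs. Commodities with several sources appear in Section 5.2 of [9], for the maximum multicommodity flow problem. The question posed there concerns multicuts, and we do not address it here.

Ratios for general commodities correspond to linear embeddings of transportation cost (earthmover) norms into $\ell_1$; see Section 4. Bourgain [4] found uniformly isomorphic copies of $\ell_\infty^k$ in these spaces over high-dimensional cubes, which are far from planar. For the planar grid, Naor and Schechtman [12] proved a distortion bound of $\Omega(\sqrt{\log n})$. Baudier, Gartland and Schlumprecht [2] extended their argument to diamond graphs.

The closest earlier work is by Gartland and Ostrovskii [6], who obtained the optimal bound $\Omega(\log n)$ for the planar grid (see [7] for higher dimensions). In our language, their proof gives $O(n^2)$ commodities with ratio $\Omega(\log n)$, which is logarithmic in the number of commodities. By (1), $(\log n)^{7/3}$ commodities already give this ratio up to a factor $\log\log n$.

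We borrow two ideas. As in [6], we use one group of commodities per scale and separate the members of a group by Hadamard signs. We also correct vector fields by localized, rapidly oscillating layers, which is the standard lamination step of convex integration; see Müller and Šverák [11]. The new ingredient is Lemma 3. It shows that if the direction of the layers changes from scale to scale, then order $\beta^{-3/2}$ scales of typical amplitude $\beta$ fit within a constant capacity.

Section 2 formulates the problem and records the upper bounds. Section 3 proves (1), and Sections 4 and 5 give consequences.

## 2 Formulation

### 2.1 The concurrent flow problem

The value $\kappa^*$ is the optimum of
$$\begin{array}{lll}\text{Maximize}&\kappa\\ \text{Subject to}& g^i\text{ routes }\kappa b^i&\text{for } i=1,\dots,k,\\ &\sum_i|g^i_e|\le c_e&\text{for all } e\in E.\end{array}$$

Define the *transportation cost* $\|b\|_T$ as the minimum of $\sum_e|g_e|$ over the flows that route $b$. When all capacities equal 1, adding the capacity constraints gives
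$$\kappa^*\sum_i\|b^i\|_T\le|E|.\tag{2}$$

### 2.2 A reformulation of the cut condition

**Proposition 1.** *Let $C>0$. Then $\rho^*\ge1/C$ if and only if, for every $\sigma\in\{-1,1\}^k$, the single commodity $\sum_i\sigma_ib^i$ is routed by a flow $g^\sigma$ with $|g^\sigma_e|\le Cc_e$ for all $e$.*

**Proof.** We have $\sum_i|b^i(S)|=\max_\sigma|\sum_i\sigma_ib^i(S)|$. Apply Gale's theorem to each $\sigma$. ∎

The following upper bounds are included for comparison and are not new. The first uses the averaging argument familiar from projection constants [8].

**Corollary 2.** *In every graph, $\rho^*/\kappa^*\le\sqrt k$ and $\rho^*/\kappa^*=O(\log|V|)$.*

**Proof.** Scale the commodities so that $\rho^*=1$. For uniformly random $\sigma$, the flow $g^i=\mathbb E[\sigma_ig^\sigma]$ routes $b^i$. Bessel's inequality gives $\sum_i(g^i_e)^2\le c_e^2$, and so $\sum_i|g^i_e|\le\sqrt k\,c_e$.

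For the second bound we use Räcke's theorem [13]. It provides a random tree with leaf set $V$. The inner vertices of the tree are mapped to nodes of $G$, and each tree edge $a$ is mapped to a path $P_a$ joining the images of its ends. If $S_a$ is the set of leaves on one side of $a$, then
$$\mathbb E\sum_{a:\,e\in P_a}c(\delta(S_a))=O(\log|V|)\,c_e\quad\text{for all }e\in E.$$
Sending $b^i(S_a)$ units along each $P_a$, away from the side of $S_a$, routes $b^i$. Average these flows over the tree and use $\sum_i|b^i(S_a)|\le c(\delta(S_a))$. ∎

## 3 The min-cut max-flow ratio

Let $L$ be a sufficiently large power of two, and set
$$m=L^3,\qquad \beta=\frac1{256L^2},\qquad q=\beta^{-2}=2^{16}L^4 .$$
We construct $m$ levels of $q$ commodities each. Every level will need a constant fraction of the total capacity of the grid. Nevertheless, every signed sum of all the commodities will be routed with bounded congestion.

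We work with vector fields on the unit square and pass to the grid afterwards. In a signed sum, each level adds a fine wave of typical amplitude $\beta$ to the current field. We keep the values of the field in a convex set that grows from level to level.

At most boundary points of this set, a divergence-free correction makes the wave move along the boundary, at a cost of only second order in $\beta$. The correction fails near the points whose normal is the direction of the wave. There the set must grow by a bump of height about $L^{-2}$ and width about $L^{-1}$. By changing the direction we place $L$ bumps side by side, and we can afford $L^2$ such rounds.

### 3.1 A slowly growing chain of convex sets

Write $j\in\{1,\dots,m\}$ as $j=\nu L+l$, with $0\le\nu<L^2$ and $1\le l\le L$. Define
$$y_j=-\frac12+\frac lL,\qquad \psi(z)=\frac1{100L^2(1+L^2z^2)},\qquad B_j(y)=\frac{\nu}{L^2}+\sum_{i=1}^{l}\psi(y-y_i),$$
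and let $B_0=0$.

For every $y$ we have $\sum_{i=1}^L(1+L^2(y-y_i)^2)^{-1}\le5$. Differentiation gives $|\psi'|\le L\psi$ and $|\psi''|\le2L^2\psi$. Therefore
$$0\le B_j\le1,\qquad |B_j'|\le\frac1{20L},\qquad|B_j''|\le\frac1{10},\qquad B_j(y)-B_{j-1}(y)\ge\psi(y-y_j).\tag{3}$$
The last inequality also holds at the start of a new round, because the $L$ bumps of a round add up to less than $L^{-2}$.

For $0\le j\le m$, let
$$R_j=1+\frac{j}{10m},\qquad r_j(y)=2+\sqrt{R_j-y^2}+B_j(y),$$
$$K_j=\{(x,y):\ y^2\le R_j,\ \ -r_j(-y)\le x\le r_j(y)\}.$$
The square root has second derivative $-R_j(R_j-y^2)^{-3/2}$, and $1\le R_j\le1.1$. So for $y^2<R_j$,
$$\tfrac12\le-r_j''(y)\le2(R_j-y^2)^{-3/2}.\tag{4}$$
The sets $K_j$ are therefore convex. They are symmetric about the origin, and
$$0\in K_0\subseteq K_1\subseteq\dots\subseteq K_m\subseteq[-5,5]^2 .$$

The *slope* of level $j$ is $s_j=-r_j'(y_j)$. Since $|y_j|\le1/2$, (3) gives $|s_j|\le1$.

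**Lemma 3.** *Let $1\le j\le m$ and $p\in K_{j-1}$. Let $t_1,\dots,t_q\in[-1,1]$ satisfy $\frac1q\sum_at_a^2\le\beta^2$. Then there are $\xi_a,\eta_a\in[-1,1]$ with $\sum_a\xi_a=0$ such that*
$$p+(\xi_a,0)+u\,(t_a-s_j\eta_a,\ \eta_a)\in K_j\qquad\text{for all $a$ and all }u\in[-1,1].$$

**Proof.** The requirements are jointly convex in $(p,\xi,\eta)$, and they are preserved when $(p,t,\xi,\eta)$ is negated. Every point of $K_{j-1}$ lies between the two ends of its horizontal chord. It is thus enough to treat $p=(r_{j-1}(y),y)$ with $y^2\le R_{j-1}$. Write
$$r=r_j,\quad s=s_j,\quad h=R_j-y^2\ge\frac1{10m},\quad d=|y-y_j|,\quad\Delta=|s+r'(y)|.$$

*One amplitude.* Given $t\in[-1,1]$, we look for $\eta\in[-1,1]$ and a loss $\lambda\ge0$ such that, for all $|u|\le1$,
$$(y+u\eta)^2\le R_j\qquad\text{and}\qquad r(y)-\lambda+u(t-s\eta)\le r(y+u\eta).\tag{5}$$
The choice $\eta=0$, $\lambda=|t|$ always works.

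If $\Delta>0$ and $|t|\le h\Delta/5$, we can also take $\eta=t/(s+r'(y))$, so that $t-s\eta=r'(y)\eta$. Here $|\eta|\le h/5$. Since $|y|\le1.05$ and $h\le1.1$, this gives $R_j-(y+u\eta)^2\ge h/2$. By (4), $|r''|\le6h^{-3/2}$ between $y-|\eta|$ and $y+|\eta|$. Taylor's theorem now gives (5) with $\lambda=3t^2/(\Delta^2h^{3/2})$.

Let $\eta(t),\lambda(t)$ be the available choice with the smaller loss. If $\Delta>0$ and the second choice is unavailable, then $|t|\le5t^2/(h\Delta)$. Hence
$$\lambda(t)\le|t|,\qquad\text{and}\qquad\lambda(t)\le t^2\max\Big\{\frac3{\Delta^2h^{3/2}},\ \frac5{h\Delta}\Big\}\quad\text{if }\Delta>0.\tag{6}$$

*The average loss.* Let $\bar\lambda=\frac1q\sum_a\lambda(t_a)$. We claim that
$$\bar\lambda\le r_j(y)-r_{j-1}(y).\tag{7}$$
By (3), the right-hand side is at least
$$\psi(d)+\sqrt h-\sqrt{h-\tfrac1{10m}}\ \ge\ \psi(d)+\frac1{20m\sqrt h}.$$
There are three cases.

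(i) Suppose $d\le1/L$. By (6) and the Cauchy–Schwarz inequality,
$$\bar\lambda\le\beta\le\frac1{200L^2}\le\psi(d).$$

(ii) Suppose $d>1/L$ and $|y|\le3/4$. Then $h\ge7/16$ and $d\le5/4$. Also $\Delta=|r'(y)-r'(y_j)|\ge d/2$ by (4). The maximum in (6) is at most $50/d^2$, so
$$\bar\lambda\le\frac{50\beta^2}{d^2}\le\frac1{200L^4d^2}\le\psi(d).$$

(iii) Suppose $|y|>3/4$. Then $h<1$ and $R_j-y_j^2\ge h$. By (3),
$$\Delta\ge\frac{|y|-|y_j|}{\sqrt h}-\frac1{10L}\ge\frac1{5\sqrt h}.$$
The maximum in (6) is at most $75/\sqrt h$, so
$$\bar\lambda\le\frac{75\beta^2}{\sqrt h}\le\frac1{20m\sqrt h}.$$

This proves (7).

*Sharing the loss.* Set $\eta_a=\eta(t_a)$ and $\xi_a=\bar\lambda-\lambda(t_a)$. The $\xi_a$ lie in $[-1,1]$ and sum to zero. By (7) and (5), the first coordinate of the point in the statement is at most $r_j(y+u\eta_a)$. It is also at least $2-1-2=-1$, whereas the left boundary of $K_j$ lies in $x\le-2$. The point therefore belongs to $K_j$. ∎

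### 3.2 The commodities

For $1\le j\le m$, define a width and a frequency by
$$w_j=(qm^3)^{1-j},\qquad N_j=\frac{qm^2}{w_j}.$$
Note that $N_{j-1}w_j=1/m$ for $j\ge2$.

At level $j$, tile the unit square by *blocks* of width $w_j$ and height $w_j/m$. Divide each block into $q$ equal horizontal *strips*. Let $a(P)\in\{1,\dots,q\}$ be the position of the strip $P$ within its block.

Fix a nonzero smooth function $\theta:\mathbb R\to[0,1]$ with compact support in $(0,1)$. For a strip $P$ of level $j$ with lower left corner $(\alpha_1,\alpha_2)$, put
$$\chi_P(z)=\theta\Big(\frac{z_1-\alpha_1}{w_j}\Big)\,\theta\Big(\frac{mq(z_2-\alpha_2)}{w_j}\Big).$$
The first derivatives of $\chi_P$ are $O(N_j/m)$, and its second derivatives are $O(N_j^2/m^2)$.

Let $H$ be a $q\times q$ Hadamard matrix, which exists because $q$ is a power of two. For $1\le j\le m$ and $1\le i\le q$, define
$$\tau_j(z)=N_j(z_1+s_jz_2),\qquad A^{j,i}=\sum_{P\text{ of level }j}H_{a(P),i}\,\chi_P,\qquad f^{j,i}=\Big(\frac1qA^{j,i}\cos\tau_j,\ 0\Big).$$

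Take any integer
$$n\ge mN_m=(qm^3)^m .$$
We identify the nodes of the $n\times n$ grid with the squares of side $1/n$ that tile the unit square. Squares with a common side are joined by an edge of capacity 1, oriented to the right or upwards.

Let $F$ be a smooth vector field that vanishes near the boundary of the unit square. It defines a flow $[F]$, whose value on an edge is the average of the normal component of $F$ over the common side. The net outflow of $[F]$ at a node $v$ is $n\int_v\operatorname{div}F$. In particular, fields with the same divergence route the same commodity.

Let $b^{j,i}$ be the commodity routed by $[f^{j,i}]$. There are $qm=2^{16}L^7$ of these.

### 3.3 Bounding the minimum cut ratio

**Lemma 4.** *For any signs $\sigma_{j,i}$, the commodity $\sum_{j,i}\sigma_{j,i}b^{j,i}$ is routed by a flow that is $O(1)$ on every edge. Hence $\rho^*=\Omega(1)$.*

**Proof.** Starting from $F_0=0$, we construct smooth fields $F_j$ that vanish near the boundary and satisfy:

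(a) $\operatorname{div}(F_j-F_{j-1})=\operatorname{div}\sum_i\sigma_{j,i}f^{j,i}$;

(b) $F_j-F_{j-1}$ has Lipschitz constant $O(N_j)$;

(c) the numbers $\epsilon_j=\sup_z\operatorname{dist}(F_j(z),K_j)$ satisfy $\epsilon_j\le\epsilon_{j-1}+O(1/m)$.

Since $\epsilon_0=0$, these give $|F_m|=O(1)$, and $[F_m]$ is the required flow. Proposition 1 then bounds $\rho^*$.

Suppose that $F_{j-1}$ has been constructed. Let $t_a=\frac1q\sum_iH_{a,i}\sigma_{j,i}$. Then $|t_a|\le1$, and the orthogonality of $H$ gives $\frac1q\sum_at_a^2=1/q=\beta^2$. On a strip $P$ in position $a$,
$$\sum_i\sigma_{j,i}f^{j,i}=(t_a\chi_P\cos\tau_j,\ 0).$$

Consider a block $Q$ of level $j$, with strips $P_1,\dots,P_q$. The frequencies grow geometrically, so for $j\ge2$ property (b) shows that $F_{j-1}$ has Lipschitz constant $O(N_{j-1})$. It therefore varies by $O(N_{j-1}w_j)=O(1/m)$ on $Q$. For $j=1$ it is constant. In both cases there is a point $p\in K_{j-1}$ with
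$$|F_{j-1}-p|\le\epsilon_{j-1}+O(1/m)\quad\text{on }Q.\tag{8}$$

Apply Lemma 3 to $p$ and $(t_a)$, and define
$$\Psi_Q(z)=-\int_{-\infty}^{z_2}\sum_a\xi_a\chi_{P_a}(z_1,\zeta)\,d\zeta+\frac{\sin\tau_j(z)}{N_j}\sum_a\eta_a\chi_{P_a}(z).$$
The functions $\chi_{P_a}$ are vertical translates of each other, and $\sum_a\xi_a=0$. So $\Psi_Q$ is supported in the interior of $Q$. Set
$$F_j=F_{j-1}+\sum_i\sigma_{j,i}f^{j,i}+\sum_Q(-\partial_2\Psi_Q,\ \partial_1\Psi_Q).$$
The last sum is divergence-free, which gives (a). Property (b) follows from the bounds on the derivatives of $\chi_P$ and from $|t_a|,|\xi_a|,|\eta_a|,|s_j|\le1$. Its constant does not depend on the earlier levels.

It remains to check (c). The $z_1$-derivative of the integral in $\Psi_Q$ is $O(1/m)$, because $\partial_1\chi_P=O(1/w_j)$ and $Q$ has height $w_j/m$. In the second term of $\Psi_Q$, the derivatives that fall on $\chi_{P_a}$ also contribute $O(1/m)$. Thus on $P_a$,
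$$F_j-F_{j-1}=\chi_{P_a}Z+O(1/m),\qquad\text{where }Z=(\xi_a,0)+\cos\tau_j\cdot(t_a-s_j\eta_a,\ \eta_a).$$
We have $p\in K_j$, and $p+Z\in K_j$ by Lemma 3. Since $0\le\chi_{P_a}\le1$, convexity gives $p+\chi_{P_a}Z\in K_j$. Together with (8), this proves (c). ∎

### 3.4 Bounding the maximum concurrent flow value

**Lemma 5.** *Each commodity satisfies $\|b^{j,i}\|_T=\Omega(n^2/q)$.*

**Proof.** Drop the superscripts, and let
$$W=A\cos\tau_j,\qquad\varphi=\frac{A\sin\tau_j}{N_j}.$$
Then $|W|\le1$ and $\nabla\varphi=W\cdot(1,s_j)+O(1/m)$.

Evaluate $\varphi$ at the centres of the squares. For an edge $e$ from $v$ to $v'$, put $D_e=n(\varphi(v')-\varphi(v))$. For large $L$ we have $|D_e|\le2$. Every flow $g$ that routes $b$ satisfies $\sum_eg_eD_e=-n\sum_vb_v\varphi(v)$. One such flow is $[f]$, so
$$2\|b\|_T\ge\sum_e[f]_eD_e.$$

The flow $[f]$ vanishes on vertical edges. The function $W$ has Lipschitz constant $O(N_j)=O(n/m)$, so it varies by $O(1/m)$ over two adjacent squares. If $e$ is the horizontal edge leaving $v$, it follows that
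$$q[f]_eD_e=W(z)^2+O(1/m)\quad\text{for all }z\in v.$$
The squares in the last column have no such edge, but $W=O(1/m)$ on them because $W$ vanishes on the boundary. Summing over all squares gives
$$\sum_e[f]_eD_e=\frac{n^2}{q}\Big(\int W^2+O(1/m)\Big).$$

Finally, $2\int W^2=\int A^2+\int A^2\cos2\tau_j$. The first integral on the right equals $(\int\theta^2)^2$, a positive constant. The second is $O(1/m)$, by integration by parts in $z_1$. This proves the lemma for large $L$. ∎

The grid has fewer than $2n^2$ edges and there are $qm$ commodities. So (2) and Lemma 5 give $\kappa^*=O(1/m)$. With Lemma 4 we obtain $\rho^*/\kappa^*=\Omega(L^3)$, which leads to our main result.

**Theorem 6.** *There is a constant $c>0$ with the following property. For all $k\ge1$ and $n\ge16$, there are $k$ commodities, each allowed several sources and sinks, on the $n\times n$ grid with unit capacities such that*
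$$\frac{\rho^*}{\kappa^*}\ \ge\ c\,\min\Big\{k^{3/7},\ \frac{\log n}{\log\log n}\Big\}.$$

**Proof.** The construction needs $k\ge2^{16}L^7$ and $n\ge(2^{16}L^{13})^{L^3}$. If no sufficiently large power of two $L$ satisfies both conditions, then the minimum is bounded by a constant, and $\rho^*\ge\kappa^*$ suffices.

Otherwise take the largest such $L$. Since $2L$ violates one of the conditions, $L^3$ is at least a constant multiple of the minimum. To obtain exactly $k$ commodities, split one of them into equal parts. This changes neither $\rho^*$ nor $\kappa^*$. ∎

By Corollary 2, the theorem is tight up to a factor $O(\log\log n)$ whenever $k\ge(\log n)^{7/3}$.

### 3.5 The limit of the construction

A chain of $m$ sets inside a disc of radius $C\ge1$ leads, as above, to a lower bound of order $m/C$ with $qm$ commodities. We next show that no other choice of convex sets, slopes or parameters improves the exponent. This is a statement about the method, and not an upper bound on the ratio.

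**Lemma 7.** *Let $q,m\ge1$ be arbitrary and let $\beta=q^{-1/2}$. Let $K_0\subseteq\dots\subseteq K_m$ be nonempty compact convex subsets of a disc of radius $C\ge1$. If they satisfy the conclusion of Lemma 3 for some slopes $s_j\in[-1,1]$, then $m/C=O((qm)^{3/7})$.*

**Proof.** Choose $p\in K_{j-1}$ maximizing $x+s_jy$, and let all $t_a$ equal $\beta$. Some $\xi_a$ is nonnegative. Taking $u=1$, we see that $K_j$ extends at least $\beta/\sqrt2$ beyond a supporting line of $K_{j-1}$.

Let $D$ be the disc of radius $C$ about the origin. Then $K_j+D$ contains a circular cap of radius $C$ and depth $\beta/\sqrt2$ whose interior lies outside $K_{j-1}+D$. This cap has area $\Omega(C^{1/2}\beta^{3/2})$, while $K_m+D$ has area $O(C^2)$. Hence $m=O((C/\beta)^{3/2})$, or equivalently $m/C=O(q^{1/2}m^{1/3})$.

We also have $m/C\le m$. The geometric mean of these two bounds, with weights $6/7$ and $1/7$, is $O((qm)^{3/7})$. ∎

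## 4 Geometric interpretation

The proof in [9] uses a map into $\ell_1$ that expands no distance and nearly preserves the distances from the $k$ sources. For a general commodity, the quantity to preserve is the transportation cost.

A map $\Phi:V\to\ell_1^d$ extends linearly to commodities by $\Phi(b)=\sum_vb_v\Phi(v)$. If $\Phi$ expands no edge, then $\|\Phi(b)\|_1\le\|b\|_T$. The grid itself embeds isometrically in $\ell_1^2$. Even so, $k$ commodities known in advance can force a polynomial contraction.

**Corollary 8.** *Let $b^1,\dots,b^k$ be the commodities of Section 3.2. Let $\Phi:V\to\ell_1^d$, for any $d$, satisfy $\|\Phi(v)-\Phi(v')\|_1\le1$ on all edges. Then for some $i$,*
$$\|\Phi(b^i)\|_1=O(k^{-3/7})\,\|b^i\|_T .$$

**Proof.** Let $\phi$ be one coordinate of $\Phi$, and choose signs with $\sigma_i\phi(b^i)=|\phi(b^i)|$. The flow given by Lemma 4 shows that
$$\sum_i|\phi(b^i)|=\phi\Big(\sum_i\sigma_ib^i\Big)\le O(1)\sum_{\{v,v'\}\in E}|\phi(v)-\phi(v')|.$$
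Adding over the coordinates gives $\sum_i\|\Phi(b^i)\|_1=O(n^2)$. By Lemma 5, $\sum_i\|b^i\|_T=\Omega(mn^2)$, and $m=\Omega(k^{3/7})$. ∎

## 5 Other routing problems

Scale the commodities of Section 3.2 by a constant so that $\rho^*\ge1$. By Lemma 5, for any flows $g^1,\dots,g^k$ that route them, the load $\sum_i|g^i_e|$ is $\Omega(k^{3/7})$ even on average over the edges. This has two further consequences.

First, suppose that the load of an edge is measured by $(\sum_i|g^i_e|^p)^{1/p}$. For $p\ge2$, the proof of Corollary 2 shows that $\rho^*\ge1$ guarantees a routing within the capacities in every graph. For $1\le p<7/4$, Hölder's inequality shows that every routing of our instances has an edge with load $\Omega(k^{1/p-4/7})$. In that range the cut condition guarantees no constant congestion, even in the grid.

Second, consider a single commodity with uncertain supplies $\sum_i\sigma_ib^i$, where $\sigma\in[-1,1]^k$. Every scenario can be routed within the capacities, by Proposition 1 and convexity. Now take an affine routing rule $g^0+\sum_i\sigma_ig^i$, of the kind studied in [3]. Each $g^i$ must route $b^i$, and the worst scenario puts a flow of at least $\sum_i|g^i_e|$ on the edge $e$. Every affine rule therefore has congestion $\Omega(k^{3/7})$ on these instances.

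## 6 Conclusion

The logarithmic bound of [9] for concurrent flows depends on each aggregated commodity having a single source. With several sources, the worst ratio for $k$ commodities lies between $\Omega(k^{3/7})$ and $\sqrt k$, both over unit-capacity grids and over all planar graphs.

We have not determined the exact exponent in either class. By Lemma 7, a larger lower bound would need more than a different choice of sets in our construction. In the other direction, we do not know whether planarity gives an upper bound $O(k^{1/2-\varepsilon})$ for some $\varepsilon>0$.
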